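\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\III}{\mathrm{III}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\logit}{logit}

\title{How much verification does Bayesian ROC surface\\ estimation need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu and Ghosal (2018) estimate the trinormal ROC surface from ranks and partly verified disease labels. Their main theorem states posterior consistency at almost every parameter when the verification probability is a fixed, positive, increasing function of the score. We prove consistency at every parameter, allow improper priors, and find how little verification is enough. If about $m$ of the $N$ subjects, spread over a range of ranks, are verified by an ignorable and possibly sequential rule, the posterior contracts at the optimal rate $m^{-1/2}$, however slowly $m$ grows. For an arbitrary monotone rule, it is consistent once the number of verified subjects in each class is of larger order than $(\log N)^3$. When only the $k$ highest scores are verified, we obtain the exact threshold: the posterior is consistent if and only if the number of verified subjects in the scarcest class is of larger order than $\log N$. Otherwise no estimator is locally uniformly consistent. For $k=N^a$ the critical exponent is $a=1-\sigma_{\min}^2/\sigma_{\max}^2$.

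\medskip\noindent
\textbf{Key words}: ROC surface; Verification bias; Trinormal model; Rank likelihood; Posterior consistency; Sparse verification.
\end{abstract}

\section{Introduction}

The Receiver Operating Characteristic (ROC) surface describes how well a continuous diagnostic score separates three ordered classes (Scurfield, 1996; Nakas and Yiannoutsos, 2004). In the trinormal model, an unknown increasing transformation makes the score normal within each class. The surface and the volume under it (VUS) are then functions of four parameters. The class of a subject is established by a gold standard test, which is often reserved for subjects with high scores. Ignoring this selection causes verification bias.

Most corrections assume that the class is missing at random. Alonzo and Pepe (2005) gave imputation and weighting estimators for two classes, and To Duc et al.\ (2016) extended them to three. Gu and Ghosal (2009) used a rank likelihood to remove the unknown transformation from the binormal model, and Gu et al.\ (2014) adapted that method to missing labels. Zhu and Ghosal (2018) developed the three-class version. Their Theorem 2.3 states that the posterior is consistent at Lebesgue almost every parameter if a subject with transformed score $Q$ is verified with probability $g(Q)$, for a fixed increasing $g:\mathbb R\to(0,1)$. The argument rests on Doob's theorem, so it gives no rate and says nothing about any particular parameter value.

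Doob's theorem is still used for rank posteriors, for instance by Feldman and Gu (2026) for copulas. Finer results exist for transformation regression models. Bickel and Ritov (1997) proved local asymptotic normality of the ranks, and Hoff and Basu (2026) proved efficiency of the extended rank likelihood for binary outcomes. In both, the covariate, which plays the role of our class label, is observed for every subject. None of these results covers a large screening study in which only a vanishing fraction of the subjects is verified.

In this paper we study the posterior of Zhu and Ghosal under verification rules that may change with $N$ and may exclude most subjects. We prove three results, each at every parameter value.
\begin{enumerate}
\item If about $m\to\infty$ subjects are verified over a range of ranks, the posterior contracts at the optimal rate $m^{-1/2}$ (Theorem \ref{thm:spread}). In particular, the almost sure consistency stated by Zhu and Ghosal holds with no exceptional set, for every measurable $g$ that is not zero almost everywhere (Corollary \ref{cor}).
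\item Under any rule that is monotone in the score, the posterior is consistent if the number of verified subjects in each class is of larger order than $(\log N)^3$ (Theorem \ref{thm:monotone}).
\item If only the $k$ highest scores are verified, the exact threshold is $\log N$ (Theorem \ref{thm:top}). So the number of verified subjects can tend to infinity in all three classes while the posterior remains inconsistent.
\end{enumerate}
To our knowledge, no such threshold was known for the binormal or trinormal model.

We use the method of tests and prior mass, due to Schwartz (1965) and developed for rates by Ghosal et al.\ (2000). We also write rank probabilities as integrals over uniform order statistics, as in Hoeffding (1951). Two further arguments handle the tail. An explicit algebraic inversion recovers all three prevalences from the labels of two classes at the top of the ranking. A one-dimensional conditional distribution of the posterior then gives both sides of the threshold.

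Section 2 describes the model and states the results. Section 3 applies them to the settings considered by Zhu and Ghosal. The proofs are in the appendix.

\section{Methodology}

\subsection{The rank likelihood under verification bias}

\subsubsection{Notation}

The scores and classes $(S_j,D_j)$, $j\le N$, are independent and identically distributed. For an unknown strictly increasing $H$, the variables $Q_j=H(S_j)$ satisfy
\[
\P(D_j=d)=\lambda_d,\qquad Q_j\mid D_j=d\ \sim\ \N(\mu_d,\sigma_d^2),\qquad d=0,1,2,
\]
with $(\mu_1,\sigma_1)=(0,1)$. We index parameters by class, so our $(\mu_0,\sigma_0)$ is the $(\mu_1,\sigma_1)$ of Zhu and Ghosal. Put $\theta=(\lambda_0,\lambda_2,\mu_0,\sigma_0,\mu_2,\sigma_2)$. Let $\Theta'\subset\mathbb R^6$ be the set on which all $\lambda_d$ and $\sigma_d$ are positive. The parameter space is $\Theta=\{\theta\in\Theta':\mu_0<0<\mu_2\}$. The true value $\theta^*\in\Theta$ is arbitrary, and a star marks quantities evaluated at it.

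Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bPhi=1-\Phi$. Let $\bar F_\theta(q)=\sum_d\lambda_d\bPhi((q-\mu_d)/\sigma_d)$, let $f_\theta=-\bar F_\theta'$, and let $q_\theta$ be the inverse of $\bar F_\theta$. For $0<u<1$ define
\[
G_{\theta,d}(u)=\lambda_d\bPhi\Big(\frac{q_\theta(u)-\mu_d}{\sigma_d}\Big),\qquad
p_{\theta,d}(u)=G_{\theta,d}'(u)=\P_\theta(D=d\mid Q=q_\theta(u)),
\]
and set $G_{\theta,d}(1)=\lambda_d$. Thus $G_{\theta,d}(u)$ is the probability of being in class $d$ and in the top fraction $u$ of the population.

Subjects are ranked from the highest score down. The subject of rank $i$ has class $Y_i$, and its value of $\bar F_{\theta^*}(Q)$ is $U_i$. Then $U=(U_1,\dots,U_N)$ has the law $\nu$ of the uniform order statistics. Given the scores, the $Y_i$ are independent with laws $p^*(U_i)$. We put
\[
u_i=\frac{i}{N+1},\qquad i_\circ=\min(i,N+1-i),\qquad \ell(u)=1+|\logit u|,\qquad L=\log N.
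\]
The positive constants $c,C$ may change from line to line. They may depend on $\theta^*$, the prior and the fixed quantities in the hypotheses, but not on $N$ or $\theta$. ``With high probability'' means with true probability tending to one.

\subsubsection{Model for verification}

Let $\mathcal F$ be the $\sigma$-field generated by the scores and a random element $\Xi$ independent of the sample. An \emph{ignorable rule} reveals the $Y_i$ one at a time. The decision to stop and the choice of the next rank are measurable functions of $\mathcal F$ and the labels already revealed. The rule may depend on $N$. All rules below are ignorable. Let $V$ be the set of verified ranks, and let
\[
M_V=\sum_{i\in V}\ell(u_i)^2,\qquad\text{so that}\qquad |V|\le M_V\le CN.
\]
A rule is \emph{monotone} if $V=\{i:\Xi_i\le\gamma_i\}$, where the $\Xi_i$ are independent uniform variables and $1\ge\gamma_1\ge\dots\ge\gamma_N\ge0$ are functions of the scores. Verification with an increasing probability $g(Q)$ is an example.

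\subsubsection{Prior distribution}

Put $B(\theta)=\max_d\max(|\mu_d|,\sigma_d,1/\sigma_d)$ and $A(\theta)=\max(B(\theta),\max_d1/\lambda_d)$. Throughout, the prior is a measure $\Pi$ on $\Theta$ such that
\begin{equation}\label{eq:prior}
\int B(\theta)^{-b}\,\Pi(d\theta)<\infty\quad\text{for some positive integer }b.
\end{equation}
Every proper prior qualifies. We call $\Pi$ \emph{regular} if near $\theta^*$ it has a density bounded away from zero and infinity. The prior $\Pi_0$ of Zhu and Ghosal is the product of a Dirichlet law for $\lambda$ and the improper density $(\sigma_0\sigma_2)^{-1}$. It satisfies \eqref{eq:prior} with $b=3$ and is regular for every $\theta^*$.

\subsubsection{Likelihood and posterior distribution}

The sampler of Zhu and Ghosal is built on the joint density of $\theta$, the ordered latent values $q_1>\dots>q_N$ and the missing labels. Summing over those labels and substituting $w_i=\bar F_\theta(q_i)$ gives the posterior
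\begin{equation}\label{eq:post}
\Pi_N(d\theta,dw)=\frac1Z\,\Lambda(\theta,w)\,\Pi(d\theta)\,\nu(dw),\qquad
\Lambda(\theta,w)=\prod_{i\in V}\frac{p_{\theta,Y_i}(w_i)}{p^*_{Y_i}(U_i)},
\end{equation}
where $Z=\iint\Lambda\,d\Pi\,d\nu$. The denominator of $\Lambda$ cancels in $\Pi_N$, which depends only on $N$, $V$ and the verified labels. The posterior is proper if $Z<\infty$. We call it \emph{consistent} if it is proper with high probability and $\Pi_N(\|\theta-\theta^*\|>\epsilon)\to0$ in probability for every $\epsilon>0$.

\begin{remark}
Under verification with probability $g(Q)$, the exact likelihood of the ranks and labels has the extra factor $\prod_{i\in V}g(q_\theta(w_i))\prod_{i\notin V}\{1-g(q_\theta(w_i))\}$ inside the integral over $w$. This factor does not cancel in general. Hence \eqref{eq:post} need not be a conditional distribution of the kind that Doob's theorem requires. Our proofs do not need it to be one.
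\end{remark}

We use instead the following change of measure. Under $\bar\P_\theta$, the scores and $\Xi$ keep their true law, $w\sim\nu$ is drawn independently, the $Y_i$ are drawn independently from $p_\theta(w_i)$, and the rule is then applied. Given $(\mathcal F,w)$, the likelihood ratio of the revealed labels is $\Lambda(\theta,w)$. So for events $\mathcal A_\theta$ determined by $\mathcal F$, $w$ and the revealed labels,
\begin{equation}\label{eq:cm}
\E^*\iint\one_{\mathcal A_\theta}\Lambda(\theta,w)\,\nu(dw)\,\Pi(d\theta)=\int\bar\P_\theta(\mathcal A_\theta)\,\Pi(d\theta).
\end{equation}
Under $\bar\P_\theta$, the vector $(Y_1,\dots,Y_N)$ is distributed as the ranked labels of a sample from $\theta$.

\subsection{Lemmas}

We first record two bounds for uniform order statistics:
\begin{equation}\label{eq:order}
\begin{aligned}
\nu\big(\max\nolimits_i|w_i-u_i|>t\big)&\le2e^{-2Nt^2},\\
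\nu\big(|\logit w_i-\logit u_i|>t\big)&\le4e^{-i_\circ\min(t^2,t)/12}.
\end{aligned}
\end{equation}
The first follows from the Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990). For the second, write $w_i/(1-w_i)$ as a ratio of independent gamma variables with shapes $i$ and $N+1-i$, and apply Chernoff's bound to each. Fix $K=12(16b+11)$, and call $w$ \emph{typical} if
\[
|\logit w_i-\logit u_i|\le K\big(\sqrt{L/i_\circ}+L/i_\circ\big)\quad\text{for all }i.
\]
This fails with $\nu$-probability at most $4N^{-16b-10}$. A typical $w$ has $w_i/u_i=1+O(\sqrt{L/i})$ for $L\le i\le N/2$.

The first lemma bounds the normalizing constant. Let $\mathcal B_\delta$ be the ball of radius $\delta$ about $\theta^*$.

\begin{lemma}\label{lem:Z}
There are random variables $T_N\ge0$ with $\sup_N\E^*T_N^2<\infty$ such that, for all small $\delta$,
\[
Z\ge\Pi(\mathcal B_\delta)\exp\big(-C\delta M_V-C\sqrt{M_VT_N}\big).
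\]
If $m=m_N\to\infty$ and $M_V\le C_0m$ with high probability, then $\Pi(\mathcal B_{1/\sqrt m})/Z=O_P(1)$. In particular, for a regular prior and any rule, $Z\ge N^{-4}$ with high probability.
\end{lemma}

The next two lemmas separate $\theta^*$ from other parameters, first on a compact set and then outside one.

\begin{lemma}\label{lem:sep}
Let $\mathcal K\subset\Theta'$ be compact, and let $\mathcal S\subset(0,1)$ have an accumulation point in $(0,1)$. There are $c_0>0$ and finitely many closed intervals $J_j\subset(0,1)$, each with a point of $\mathcal S$ in its interior, with the following property. For every $\theta\in\mathcal K$ there are $j$, $d$ and a sign such that
$\pm(p_{\theta,d}-p_d^*)\ge c_0\|\theta-\theta^*\|$ on $J_j$.
\end{lemma}

\begin{lemma}\label{lem:far}
{\rm(a)} Fix at least $26$ disjoint closed intervals $I_j\subset(0,1)$. For every $\theta\in\Theta'$ there are $j$ and $d$ such that $p_{\theta,d}\le CA(\theta)^{-1/2}$ on $I_j$.

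{\rm(b)} Let $\mathcal R$ be the event that $16b$ disjoint intervals of ranks each contain verified subjects of all three classes. For any events $\mathcal A_\theta$,
\[
\int\bar\P_\theta(\mathcal A_\theta\cap\mathcal R)\,\Pi(d\theta)\le CN^{8b}\sup_\theta\bar\P_\theta(\mathcal A_\theta)^{1/2}.
\]
In particular, the posterior is almost surely proper on $\mathcal R$.
\end{lemma}

The remaining lemmas concern the upper tail. Name the classes $\I,\II,\III$ in decreasing lexicographic order of $(\sigma_d^*,\mu_d^*)$, so that $\III$ is the rarest class among high scores. For any $\theta$ we use the scale $x=(q-\mu_\I)/\sigma_\I$, on which
\[
\frac{q-\mu_d}{\sigma_d}=\alpha_dx-\beta_d,\qquad \alpha_d=\frac{\sigma_\I}{\sigma_d},\qquad\beta_d=\frac{\mu_d-\mu_\I}{\sigma_d}.
\]
The map $(\mu_0,\sigma_0,\mu_2,\sigma_2)\mapsto(\alpha_\II,\beta_\II,\alpha_\III,\beta_\III)$ is a diffeomorphism. Put $z(u)=\sqrt{\log(1/u)}$ and $r_d=(\alpha_d^*)^2\ge1$. The true means are distinct, so Mills' ratio gives, as $u\to0$,
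\begin{equation}\label{eq:tail}
\frac{G^*_\II(u)}{G^*_\I(u)}+\frac{G^*_\III(u)}{G^*_\II(u)}\le e^{-cz(u)},\qquad
\frac{up_d^*(u)}{G_d^*(u)}\to r_d,\qquad \frac{G_d^*(tu)}{G_d^*(u)}\to t^{r_d}.
\end{equation}
The last limit is locally uniform in $t>0$, and $G_d^*(u)=u^{r_d+o(1)}$. For $d\ne\III$, $\log(p_d^*/p^*_\III)$ is a polynomial in $q$ that tends to $+\infty$ with $q$. Hence $p^*_\III(u)$ is increasing for small $u$.

The curve $u\mapsto(-\log G_{\theta,\I}(u),-\log G_{\theta,\II}(u))$ is the graph of an increasing function $h_\theta$ on $(-\log\lambda_\I,\infty)$. A short piece of this curve, far out in the tail, determines four parameters. The lemma needs no bound on $\theta$, which allows us to treat $\Pi_0$ without truncating it.

\begin{lemma}\label{lem:invert}
For every $c_1>0$ there is $c_2>0$ such that the following holds for all large $s_0$ and all $\theta\in\Theta$. If $h_\theta$ is defined on $[s_0,s_0+4]$ and $|h_\theta-h^*|\le e^{-c_1\sqrt{s_0}}$ there, then each of $\lambda_\I,\lambda_\II,\alpha_\II,\beta_\II$ is within $e^{-c_2\sqrt{s_0}}$ of its true value.
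\end{lemma}

\begin{lemma}\label{lem:local}
Let the rule be monotone and the prior regular. Let $k\in\{1,\dots,N\}$ and $\gamma\in\{1,\frac12,\frac14,\dots\}$ be functions of the scores, and put $n=\gamma NG^*_\III(k/N)$ and $z=z(k/N)$. Suppose that, for some numbers $\delta_N\to0$, with high probability $\gamma\le\gamma_k$, $k\le\delta_NN$ and $n\ge L/\delta_N$. Then with high probability the posterior is proper and gives mass $1-o(1)$ to the set of $(\theta,w)$ on which:
\begin{enumerate}
\item[\rm(i)] $w$ is typical;
\item[\rm(ii)] for $e^{-6}k\le j\le k$, the ratio $G_{\theta,d}(w_j)/G_d^*(U_j)$ is $1+O(e^{-cz})$ for $d=\I,\II$, and $1+O(\sqrt{L/n})$ for $d=\III$;
\item[\rm(iii)] each of $\lambda_0,\lambda_1,\lambda_2,\alpha_\II,\beta_\II$ is within $O(e^{-cz})$ of its true value.
\end{enumerate}
\end{lemma}

\subsection{Consistency of the posterior distribution}

\subsubsection{Verification over a range of ranks}

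Let $m=m_N\le N$ be numbers tending to infinity. Call $u\in(0,1)$ \emph{active} if for every neighborhood $J$ of $u$ there is $\kappa>0$ such that $\#\{i\in V:u_i\in J\}\ge\kappa m$ with high probability. Consider the conditions:
\begin{enumerate}
\item[(V1)] for some $C_0$, $M_V\le C_0m$ with high probability;
\item[(V2)] the active points have an accumulation point in $(0,1)$.
\end{enumerate}
Together they make $|V|$ of order $m$. Condition (V1) is automatic for $m=N$. It also holds if $O(m)$ subjects are verified with $u_i$ in a fixed compact subset of $(0,1)$, or if subjects are verified independently given the scores with probabilities at most $Cm/N$.

\begin{theorem}\label{thm:spread}
Let $\theta^*\in\Theta$, and let an ignorable rule satisfy {\rm(V1)} and {\rm(V2)}.

{\rm(a)} Suppose that $\theta^*$ is in the support of $\Pi$. For each $\epsilon>0$ there is $c>0$ such that, with high probability, the posterior is proper and
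\[
\Pi_N(\|\theta-\theta^*\|>\epsilon)\le e^{-cm}.
\]
If $\sum_Nm_N^{-2}<\infty$, then ``with high probability'' may be replaced by ``almost surely for all large $N$'' simultaneously in the hypotheses and the conclusion.

{\rm(b)} If $\Pi$ is regular, then $\Pi_N(\|\theta-\theta^*\|>t_N/\sqrt m)\to0$ in probability for every $t_N\to\infty$.
\end{theorem}

\begin{corollary}\label{cor}
Let the subjects be verified independently with probabilities $g(Q_j)$, where $g:\mathbb R\to[0,1]$ is measurable and not zero almost everywhere. For every $\theta^*\in\Theta$ in the support of $\Pi$ and every neighborhood $\mathcal U$ of $\theta^*$, we have $\Pi_N(\theta\in\mathcal U)\to1$ almost surely and exponentially fast. For a regular prior the contraction rate is $N^{-1/2}$.
\end{corollary}

\begin{remark}
The VUS, and the ROC surface in the uniform norm, are locally Lipschitz functions of $\theta$ and inherit these conclusions. The rate for $\theta$ is optimal. To see this, take $\|\theta-\theta^*\|=t/\sqrt m$ and choose the transformation so that the law of the scores is unchanged. Stop the rule before $M_V$ exceeds $C_0m$. By \eqref{eq:deriv} and \eqref{eq:kl} below, the Kullback--Leibler divergence between the two laws of the scores and revealed labels is at most $Ct^2$. So no test separates them consistently.
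\end{remark}

\subsubsection{Monotone verification}

Condition (V2) fails when verification concentrates on a vanishing fraction of top scores. For monotone rules, it can be replaced by a condition on observed counts.

\begin{theorem}\label{thm:monotone}
Let $\theta^*\in\Theta$, let the prior be regular and let the rule be monotone. Let $N_d$ be the number of verified subjects of class $d$. If $\min_dN_d/(\log N)^3\to\infty$ in probability, then the posterior is consistent.
\end{theorem}

\subsubsection{Verification of the highest scores only}

Now let $V=\{1,\dots,k\}$, for any deterministic sequence $1\le k=k_N\le N$. The scarcest class has a nominal verified count of
\[
n_N=N\min_dG_d^*(k/N).
\]

\begin{theorem}\label{thm:top}
Let $\theta^*\in\Theta$, let the prior be $\Pi_0$, and let the $k$ highest scores be verified. The posterior is consistent if and only if
\begin{equation}\label{eq:threshold}
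n_N/\log N\to\infty.
\end{equation}
If \eqref{eq:threshold} fails, even the marginal posterior of $(\mu_0,\sigma_0,\mu_2,\sigma_2)$ is not consistent. In that case, for every neighborhood $\mathcal U\subset\Theta$ of $\theta^*$ there is also an $\epsilon>0$ such that
\begin{equation}\label{eq:minimax}
\limsup_{N\to\infty}\ \inf_{\hat\theta}\ \sup_{\theta\in\mathcal U,\,H}\P_{\theta,H}(\|\hat\theta-\theta\|>\epsilon)\ge\tfrac14,
\end{equation}
where $\hat\theta$ may use all the scores and the verified labels. The bound \eqref{eq:minimax} holds even if the prevalences are known.
\end{theorem}

The logarithm arises from extrapolation. From $n$ subjects in the tail, the scale of class $\III$ is learned to order $n^{-1/2}$. Near the threshold, the mean of that class lies of order $\sqrt{\log N}$ standard deviations below the verified subjects, so it is learned only to order $\sqrt{(\log N)/n}$. Theorem \ref{thm:top} shows that the power $3$ in Theorem \ref{thm:monotone} cannot be lowered below $1$. We do not know the best power for general monotone rules.

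\section{Examples}

Zhu and Ghosal consider two verification mechanisms. Their probit mechanism is covered by Corollary \ref{cor}. Their threshold mechanism, taken from Alonzo and Pepe (2005), verifies the top fraction $1-p_1$ of the sample and each other subject with probability $p_2$. For fixed $p_1<1$ and any $p_2\ge0$, every point of $(0,1-p_1)$ is active with $m=N$. Theorem \ref{thm:spread} therefore gives almost sure consistency and the rate $N^{-1/2}$.

Suppose next that only the top $k=\lceil N^a\rceil$ scores are verified, where $0<a<1$. By \eqref{eq:tail}, $n_N=N^{1-(1-a)r+o(1)}$ with $r=(\max_d\sigma_d^*/\min_d\sigma_d^*)^2$. The posterior is consistent for $a>1-1/r$ and inconsistent for $a<1-1/r$. The first simulation setting of Zhu and Ghosal has $(\mu_0,\sigma_0,\mu_2,\sigma_2)=(-1.8,1.5,2,2)$. Its critical exponent is $3/4$, and the limiting class is the intermediate one.

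If the three variances are equal and $k/N\to0$, then
\[
\log n_N=\log k-\{\mu_2^*-\mu_0^*+o(1)\}\sqrt{2\log(N/k)}.
\]
Their second setting, $(-2.3,1,2,1)$, is of this kind. With $k=\lceil\exp(a\sqrt{2\log N})\rceil$, the posterior is consistent for $a>4.3$ and inconsistent for $0<a<4.3$.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:Z}]
For $\theta$ near $\theta^*$ and $q=q_\theta(u)$, Mills' ratio gives
\[
1+q^2\asymp\ell(u),\qquad\frac{u(1-u)}{f_\theta(q)}\le\frac{C}{1+|q|},\qquad
\|\nabla_\theta q_\theta(u)\|=\frac{\|\nabla_\theta\bar F_\theta(q)\|}{f_\theta(q)}\le C(1+|q|).
\]
Each $\log(p_{\theta,d}/p_{\theta,e})$ is a polynomial in $q$ of degree at most two, with coefficients smooth in $\theta$. Hence
\begin{equation}\label{eq:deriv}
\|\nabla_\theta\log p_{\theta,d}(u)\|\le C\ell(u),\qquad
\Big|\frac{d\log p_d^*(u)}{d\logit u}\Big|\le C\{1-p_d^*(u)\}.
\end{equation}
At $\theta^*$ these polynomials are nonconstant for $d\ne e$, because the means are distinct. So near each end of $(0,1)$ one class has $1-p_d^*(u)\le Ce^{-c|q|}\le C\ell(u)^{-2}$.

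Define
\[
\rho_i=|\logit U_i-\logit u_i|+|\logit w_i-\logit u_i|,\qquad
\tau_i=\ell(u_i)^{-2}\int\rho_i^2(1+\rho_i)^2\,d\nu,
\]
and $T_N=\sum_{i\le N}\tau_i$. By \eqref{eq:order}, $\int\ell(w_i)^2d\nu\le C\ell(u_i)^2$ and $(\E^*\tau_i^2)^{1/2}\le C/\{i_\circ\ell(u_i)^2\}$. The last bounds have a bounded sum, as is seen by grouping $i_\circ/N$ dyadically. Thus $\E^*T_N^2\le C$.

We may assume $\Pi(\mathcal B_\delta)>0$. Let $\Pi_\delta$ be the normalized restriction of $\Pi$ to $\mathcal B_\delta$. Jensen's inequality gives
\[
\log\frac{\Pi(\mathcal B_\delta)}{Z}\le\sum_{i\in V}\xi_i(Y_i),\qquad
\xi_i(d)=\iint(l_d+l_d')\,d\Pi_\delta\,d\nu,
\]
where $l_d=\log\{p_d^*(U_i)/p_d^*(w_i)\}$ and $l_d'=\log\{p_d^*(w_i)/p_{\theta,d}(w_i)\}$. By \eqref{eq:deriv}, $|l_d|\le C\rho_i$ and $|l_d'|\le C\delta\ell(w_i)$. The first assertion follows from the Cauchy--Schwarz inequality.

For the second assertion we use, for positive probability vectors $p$ and $p'$,
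\begin{equation}\label{eq:kl}
\mathrm{KL}(p,p')\le\tfrac12\sum_d\max(p_d,p_d')\log^2(p_d/p_d'),
\end{equation}
which follows from $e^{-l}-1+l\le\frac12l^2\max(1,e^{-l})$. With suprema taken over the interval between $U_i$ and $w_i$, \eqref{eq:deriv} gives
\begin{align*}
\sum_d\max\{p_d^*(U_i),p_d^*(w_i)\}\,l_d^2
&\le C\rho_i^2\sum_d\sup p_d^*\,\sup(1-p_d^*)\\
&\le C\rho_i^2\sup\ell^{-2}\le C\rho_i^2(1+\rho_i)^2\ell(u_i)^{-2}.
\end{align*}
The middle inequality follows from the dominance of one class if the interval lies near an end of $(0,1)$. Otherwise it holds because $\sup\ell^{-2}\ge c$. Next,
\[
\sum_dp_d^*(U_i)(l_d+l_d')=\mathrm{KL}(p^*(U_i),p^*(w_i))+\mathrm{KL}(p^*(w_i),p_\theta(w_i))+\sum_d\{p_d^*(U_i)-p_d^*(w_i)\}l_d'.
\]
Bound the first two terms by \eqref{eq:kl} and the third by Pinsker's inequality. It follows that, under $p^*(U_i)$, the mean of $\xi_i$ is nonnegative, and its mean and second moment are at most $C\{\delta^2\ell(u_i)^2+\tau_i\}$.

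Take $\delta=m^{-1/2}$, and stop the rule before $M_V$ exceeds $C_0m$. With high probability this changes nothing. In the order of verification, $\sum_{i\in V}\xi_i(Y_i)$ is then a martingale plus a drift. The drift and the predictable variation are both at most $C(C_0+T_N)$, so the sum is $O_P(1)$. The last assertion follows with $m=N$, since $\Pi(\mathcal B_{1/\sqrt N})\ge cN^{-3}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
The map $(\theta,u)\mapsto p_\theta(u)$ is real analytic. If $p_\theta=p^*$ on $\mathcal S$, then equality holds on $(0,1)$, and so $G_\theta=G^*$. Letting $u\to1$ gives $\lambda=\lambda^*$. Now
\begin{equation}\label{eq:ident}
\bPhi^{-1}(G_{\theta,d}(u)/\lambda_d)=(q_\theta(u)-\mu_d)/\sigma_d.
\end{equation}
The case $d=1$ gives $q_\theta=q_{\theta^*}$, and the other two give $\theta=\theta^*$.

Similarly, suppose that the derivative $\partial_v$ in a direction $v$ at $\theta^*$ annihilates $p_\theta$ on $\mathcal S$. It then does so on $(0,1)$, and $\partial_vG_{\theta,d}(u)$ is constant in $u$. By the bound on $\nabla_\theta q_\theta$ above, its limits at $0$ and $1$ are $0$ and $\partial_v\lambda_d$. So $\partial_vG_{\theta,d}$ and $\partial_v\lambda_d$ vanish, and differentiating \eqref{eq:ident} gives $v=0$.

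For each unit vector $v$, some $\partial_vp_{\theta,d}$ is therefore nonzero at a point of $\mathcal S$. It stays bounded away from zero on an interval about that point, and for nearby $v$. A finite cover of the unit sphere and Taylor's formula prove the claim on a small ball about $\theta^*$. The rest of $\mathcal K$ is covered in the same way, using the first paragraph.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:far}]
(a) Number the intervals from left to right, and let $\eta=\min_{j,d}\max_{I_j}p_{\theta,d}$. For $d\ne e$, the function $\log\{2p_{\theta,d}/(\eta p_{\theta,e})\}$ is a polynomial of degree at most two in $q_\theta(u)$. It is positive somewhere in every $I_j$. The six functions have at most $12$ zeros in all. The convex hulls of $I_{2j-1}\cup I_{2j}$, $j\le13$, are disjoint, so one of them contains no zero. On it all six functions are positive, and $p_{\theta,d}\ge\eta/6$ for every $d$.

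Cut this hull into three equal parts, and let $q_1<q_2$ be the values of $q_\theta$ at the two cuts. Each class has joint probability at least $\omega=c\eta$ in each part. So $\lambda_d\ge\omega$, and the numbers $t_{d,j}=(q_j-\mu_d)/\sigma_d$ satisfy $|t_{d,j}|\le\omega^{-1/2}$ and $t_{d,2}-t_{d,1}\ge\omega$. Since
\[
\sigma_d=\frac{t_{1,2}-t_{1,1}}{t_{d,2}-t_{d,1}},\qquad\mu_d=t_{1,1}-\sigma_dt_{d,1},
\]
we obtain $A(\theta)\le3\omega^{-2}$, as required.

(b) Choose $d\in\{0,2\}$ attaining the maximum in $B=B(\theta)$. For independent $X_1,X_3\sim\N(0,1)$ and $X_2,X_4\sim\N(\mu_d,\sigma_d^2)$,
\[
\P(X_1>X_2>X_3>X_4)\le C\min\{\sigma_d^{-1},\ \sigma_d,\ (1+\sigma_d)/|\mu_d|\}\le CB^{-1/2}.
\]
The first two bounds use the maximal densities of $X_2$ and $X_3$. The third is Markov's inequality for $X_1>X_2$ or $X_2>X_3$, according to the sign of $\mu_d$. On $\mathcal R$, the ranked labels contain $4b$ successive copies of $(1,d,1,d)$ as a subsequence. A union bound over the $16b$ subjects involved gives $\bar\P_\theta(\mathcal R)\le CN^{16b}B^{-2b}$. Now use the Cauchy--Schwarz inequality and \eqref{eq:prior}. Finally, \eqref{eq:cm} gives $\E^*(Z\one_{\mathcal R})<\infty$.
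\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:invert}]
Write $z=\sqrt{s_0}$, $h=h_\theta$ and $(\alpha,\beta)=(\alpha_\II,\beta_\II)$. Call a quantity \emph{negligible} if it is $O(e^{-cz})$, uniformly over the $\theta$ satisfying the hypothesis. This property is preserved under multiplication by powers of $z$.

\emph{Step 1: the derivatives of $h-h^*$ are negligible.} Let $\Psi=-\log\bPhi$ and $\zeta=\Psi^{-1}$. We have
\[
\Psi(x)=\frac{x^2}2+\log\sqrt{2\pi}-\log\int_0^\infty e^{-xt-t^2/2}\,dt.
\]
Up to sign, the derivatives of the last term are cumulants of the density proportional to $e^{-xt-t^2/2}$ on $t>0$. They are bounded on any half-line $x\ge x_0$. On such a half-line $\Psi'\asymp1+|x|$, and each $\Psi^{(j)}$, $j\ge2$, is bounded. Differentiating $\zeta'=1/\Psi'(\zeta)$ then gives
\[
\zeta'(t)\asymp t^{-1/2},\qquad|\zeta^{(j)}(t)|\le C_j\zeta'(t)\qquad(t\ge\tfrac12,\ j\ge1).
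\]

Put $a(s)=s+\log\lambda_\I$ and $\tilde h(s)=h(s)+\log\lambda_\II$. Both are positive on $[s_0,s_0+4]$, and by the definition of $h$,
\begin{equation}\label{eq:curve}
\zeta(\tilde h(s))=\alpha\zeta(a(s))-\beta.
\end{equation}
By \eqref{eq:tail}, $(h^*)'\to r_\II\ge1$ at infinity. The hypothesis therefore gives $a\ge1$ and $\tilde h\ge1/2$ on $J=[s_0+1,s_0+4]$, and the increment of $\tilde h$ over $J$ lies in $[1,C]$. Comparing the increments of the two sides of \eqref{eq:curve} yields
\[
\alpha\zeta'(a(s))\asymp\zeta'(\tilde h(s))=1/\Psi'(\zeta(\tilde h(s))),\qquad s\in J.
\]
Every derivative of $\tilde h=\Psi(\alpha\zeta(a)-\beta)$ is a sum of terms, each a product of some $\Psi^{(i)}$ with $i\ge1$ factors of the form $\alpha\zeta^{(j)}(a)$, $j\ge1$. Such a term is at most $C(\Psi')^{1-i}\le C$ in absolute value. So $h^{(12)}$, and likewise $(h^*)^{(12)}$, is bounded on $J$. The Landau--Kolmogorov inequality on an interval of fixed length states that
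\[
\|\varphi^{(j)}\|_\infty\le C\big(\|\varphi\|_\infty+\|\varphi\|_\infty^{1-j/12}\|\varphi^{(12)}\|_\infty^{j/12}\big),\qquad j<12.
\]
It shows that the first six derivatives of $h-h^*$ are negligible on $J$.

\emph{Step 2: four invariants of the curve.} Along the curve, $G_\I=e^{-s}=\lambda_\I\bPhi(x)$ and $G_\II=e^{-h}=\lambda_\II\bPhi(\alpha x-\beta)$. The function $X=\log(dG_\II/dG_\I)$ thus has two expressions:
\[
X=s-h+\log h'=a_2x^2+a_1x+a_0,\qquad a_2=\tfrac12(1-\alpha^2),\quad a_1=\alpha\beta.
\]
From now on we evaluate at $s=s_0+2$. We have $x^*\asymp z$, and $a_1^*\ne0$ because the true means differ. Hence $X_s=dX/ds=(2a_2x+a_1)/\Psi'(x)$ satisfies $c/z\le|X_s^*|\le C$. By Step 1, $X_s$ obeys the same bounds and has the same sign. Define
\[
\Gamma_j=\frac{d^j}{dX^j}\log\Big|\frac{dG_\I}{dX}\Big|=\Big(\frac1{X_s}\frac d{ds}\Big)^j(-s-\log|X_s|),\qquad j=1,\dots,4.
\]
These are polynomials in $h',\dots,h^{(6)}$, $1/h'$ and $1/X_s$. So each $\Gamma_j-\Gamma_j^*$ is negligible.

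To compute them, set
\[
\omega=(2a_2x+a_1)^{-1},\qquad v=a_2\omega^2,\qquad P=a_1\omega^3,\qquad R=x\omega.
\]
Then $|dG_\I/dX|=\lambda_\I\phi(x)|\omega|$ and $d/dX=\omega\,d/dx$. Direct differentiation gives
\[
\frac{d\log|\omega|}{dX}=-2v,\qquad\frac{dv}{dX}=-4v^2,\qquad\frac{dR}{dX}=P,\qquad\frac{dP}{dX}=-6vP,
\]
and also $\omega^2=P+2vR$. Therefore
\[
\Gamma_1=-R-2v,\quad\Gamma_2=-P+8v^2,\quad\Gamma_3=6vP-64v^3,\quad\Gamma_4=-60v^2P+768v^4.
\]
Eliminating $P$ gives
\begin{equation}\label{eq:algebra}
128v^4=\Gamma_4+10v\Gamma_3,\qquad\Gamma_3=-16v^3-6v\Gamma_2.
\end{equation}

\emph{Step 3: inversion.} If $a_2^*\ne0$, then $|v^*|\asymp z^{-2}$ and $|P^*|\asymp z^{-3}$. If $a_2^*=0$, then $v^*=0$ and $|P^*|\asymp1$. In both cases, with $\varrho=|\Gamma_2^*|^{1/2}$,
\[
cz^{-3/2}\le\varrho\le C,\qquad v^*=o(\varrho),\qquad\Gamma_3^*=o(\varrho^3),\qquad\Gamma_4^*=o(\varrho^4).
\]
By Step 2, the last two relations also hold without stars. The first identity in \eqref{eq:algebra} becomes $128(v/\varrho)^4=o(1)+o(1)\,v/\varrho$, so $v=o(\varrho)$. The second identity gives
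\[
\Gamma_3-\Gamma_3^*+6v(\Gamma_2-\Gamma_2^*)=-(v-v^*)\big[6\Gamma_2^*+16\{v^2+vv^*+(v^*)^2\}\big].
\]
The square bracket has absolute value $(6+o(1))\varrho^2$. Hence $v-v^*$ is negligible.

It follows that $P=8v^2-\Gamma_2$, $R=-\Gamma_1-2v$ and $\omega^2=P+2vR$ differ negligibly from their true values. So does $\omega$, since it has the sign of $X_s$ and $|\omega^*|\ge c/z$. The same then holds in turn for
\begin{gather*}
a_2=v/\omega^2,\qquad a_1=P/\omega^3,\qquad x=R/\omega,\qquad\alpha=\sqrt{1-2a_2},\qquad\beta=a_1/\alpha,\\
\log\lambda_\I=\Psi(x)-s,\qquad\log\lambda_\II=\Psi(\alpha x-\beta)-h(s).
\end{gather*}
For the last two we use that $\Psi'=O(z)$ at the relevant arguments.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $W_{d,j}=\#\{i<j:Y_i=d,\ \Xi_i\le\gamma\}$. When $\gamma\le\gamma_k$ and $j\le k$, this count is determined by $\mathcal F$ and the revealed labels. Under $\bar\P_\theta$, given the scores and $w_j$, it is binomial with mean
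\[
\bar W_{d,j}(\theta,w)=(j-1)\gamma\,G_{\theta,d}(w_j)/w_j.
\]
Say that $(\theta,w)$ \emph{fits} if $w$ is typical and
\[
|W_{d,j}-\bar W_{d,j}|\le K\Big(\sqrt{L\bar W_{d,j}}+L\Big)\quad\text{for all $d$ and all }j\le k.
\]
By Bernstein's inequality, this fails with $\bar\P_\theta$-probability at most $CN^{-16b-10}$, uniformly in $\theta$. Under the true law, $(\theta^*,U)$ fits with high probability. Here $k$ and $\gamma$ may depend on $U$, so we take a union bound over all $j\le N$ and all dyadic $\gamma\ge1/N$.

Put $n_d=\gamma NG_d^*(k/N)$. By \eqref{eq:tail},
\begin{equation}\label{eq:counts}
k\ge n_\I\ge n_\II\ge e^{cz}n\ge e^{cz}L.
\end{equation}
If $(\theta^*,U)$ fits, then $W_{d,j}=(1+o(1))(j/k)^{r_d}n_d$ whenever $j/k\le1$ is bounded away from zero. Taking $j=\lceil2^{-l}k\rceil$ for $l=0,\dots,16b$ shows that $\mathcal R$ occurs with high probability, and the posterior is then proper. By \eqref{eq:cm} and Lemma \ref{lem:far}(b),
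\[
\E^*\big[\one_{\mathcal R}\one\{\gamma\le\gamma_k\}\,Z\,\Pi_N((\theta,w)\text{ does not fit})\big]\le CN^{-5}.
\]
Since $Z\ge N^{-4}$ with high probability, the posterior mass of the pairs that do not fit is $O_P(1/N)$.

Suppose that both $(\theta,w)$ and $(\theta^*,U)$ fit, and let $e^{-6}k\le j\le k$. Then $\bar W_{d,j}(\theta^*,U)\asymp n_d$, and $n_d/L\to\infty$. The two inequalities for $W_{d,j}$ force
\[
\bar W_{d,j}(\theta,w)/\bar W_{d,j}(\theta^*,U)=1+O(\sqrt{L/n_d}).
\]
Also $w_j/U_j=1+O(\sqrt{L/k})$. With \eqref{eq:counts}, this proves (ii).

By (ii), the points $s_j=-\log G_{\theta,\I}(w_j)$ satisfy
\[
s_j=\log(N/j)+O(e^{-cz}),\qquad h_\theta(s_j)=h^*(s_j)+O(e^{-cz}).
\]
Every point of $[z^2+1,z^2+5]$ thus lies between two of the $s_j$ that are $O(e^{-cz})$ apart. Since $h_\theta$ is increasing and $(h^*)'$ is bounded there, $h_\theta-h^*=O(e^{-cz})$ on this interval. Lemma \ref{lem:invert} and $\lambda_\III=1-\lambda_\I-\lambda_\II$ give (iii).
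\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spread}]
\emph{Distant parameters.} Choose $\max(26,16b)$ disjoint closed intervals $I_j\subset(0,1)$, each with an active point in its interior. Choose $\delta_0>0$ so that their closed $\delta_0$-neighborhoods are still disjoint and inside $(0,1)$. Let $\mathcal E$ be the event that $M_V\le C_0m$ and that, for all $j$ and $d$, at least $\kappa m$ verified ranks have $u_i\in I_j$ and $Y_i=d$. Then $\mathcal E\subset\mathcal R$.

By the \emph{design events} we mean the event in (V1) and the events in the definition of an active point, for the finitely many intervals used in this proof. On them the rule takes at most $C_0m$ steps. When $\max_i|U_i-u_i|\le\delta_0$, we have $p_d^*(U_i)\ge c$ for $u_i\in I_j$. So for small $\kappa$, \eqref{eq:order} and Azuma's inequality show that the probability that the design events hold and $\mathcal E$ fails is at most $Ce^{-cm}$.

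Apply Lemma \ref{lem:far}(a) to the enlarged intervals, and take the resulting $j$ and $d$. If $\max_i|w_i-u_i|\le\delta_0$, each step of the rule has conditional $\bar\P_\theta$-probability at most $CA(\theta)^{-1/2}$ of revealing class $d$ at a rank with $u_i\in I_j$. For $A(\theta)$ above a large constant $A_0$, a union bound over sets of steps gives
\[
\bar\P_\theta\big(\mathcal E,\ \max\nolimits_i|w_i-u_i|\le\delta_0\big)\le2^{C_0m}\{CA(\theta)^{-1/2}\}^{\kappa m}\le e^{-m}A(\theta)^{-\kappa m/4}.
\]
Integrate this by \eqref{eq:prior}, and treat the other $w$ by Lemma \ref{lem:far}(b) and \eqref{eq:order}. For large $N$,
\[
\int_{A>A_0}\bar\P_\theta(\mathcal E)\,\Pi(d\theta)\le Ce^{-m}+CN^{8b}e^{-cN}\le Ce^{-cm}.
\]

\emph{A compact set.} The set $\mathcal K=\{A\le A_0\}\subset\Theta'$ is compact and has finite prior mass. Take intervals $J_j$ from Lemma \ref{lem:sep}, with $\mathcal S$ the active set. On the design events, each $J_j$ contains $u_i$ for at least $\kappa'm$ verified ranks, for some $\kappa'>0$. Put
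\[
S_{jd}=\sum_{i\in V:\,u_i\in J_j}\big(\one\{Y_i=d\}-p_d^*(u_i)\big).
\]
For $0<\epsilon\le1$, let $\mathcal E_\epsilon$ be the intersection of $\mathcal E$, the design events and $\{\max_{j,d}|S_{jd}|\le c_0\kappa'm\epsilon/4\}$.

Under the true law, $S_{jd}$ is a martingale sum with increments bounded by one, plus a drift. If $\max_i|U_i-u_i|\le c\epsilon$ with $c$ small, the drift is at most $c_0\kappa'm\epsilon/8$ in absolute value on the design events. Hence the probability that the design events hold and $\mathcal E_\epsilon$ fails is at most $Ce^{-cm\epsilon^2}$.

Now let $\theta\in\mathcal K$ and $\Delta=\|\theta-\theta^*\|\ge\epsilon$. The functions $p_\theta$, $\theta\in\mathcal K$, are uniformly Lipschitz on compact subsets of $(0,1)$. Suppose that $\max_i|w_i-u_i|\le c\Delta$ with $c$ small. Under $\bar\P_\theta$, the $S_{jd}$ selected by Lemma \ref{lem:sep} then has a drift of absolute value at least $c_0\kappa'm\Delta/2$ on the design events. Azuma's inequality, \eqref{eq:order} and $m\le N$ give $\bar\P_\theta(\mathcal E_\epsilon)\le Ce^{-cm\Delta^2}$. By \eqref{eq:cm},
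\begin{equation}\label{eq:numer}
\E^*\big[\one_{\mathcal E_\epsilon}Z\,\Pi_N(\|\theta-\theta^*\|>\epsilon)\big]\le C\int_{\mathcal K\setminus\mathcal B_\epsilon}e^{-cm\|\theta-\theta^*\|^2}\,\Pi(d\theta)+Ce^{-cm}.
\end{equation}

\emph{Conclusion.} For fixed $\epsilon$, the right side of \eqref{eq:numer} is at most $Ce^{-4c_1m}$ for some $c_1>0$. By Markov's inequality, the variable on the left exceeds $e^{-3c_1m}$ with probability at most $Ce^{-c_1m}$. For a small fixed $\delta$ and large $N$, Lemma \ref{lem:Z} gives $Z\ge e^{-c_1m}$ on $\{M_V\le C_0m,\ T_N\le\delta m\}$. Also $\P^*(T_N>\delta m)\le Cm^{-2}$. So the probability that the design events hold and the conclusion of (a) fails is $O(m^{-2})$. This proves (a), with the Borel--Cantelli lemma for the almost sure version.

For (b), assume without loss of generality that $t_N\le\sqrt m$, and take $\epsilon=t_N/\sqrt m$. By regularity, the right side of \eqref{eq:numer} is at most $Cm^{-3}e^{-ct_N^2}+Ce^{-cm}=o(m^{-3})$. By Lemma \ref{lem:Z}, $1/Z=O_P(m^3)$. Since $\mathcal E_\epsilon$ holds with high probability, (b) follows.
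\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $m=N$, so that (V1) always holds. The measure $g(q_{\theta^*}(u))\,du$ on $(0,1)$ is nonzero and has no atoms. Its support is therefore nonempty and has no isolated points. By the strong law and $\max_i|U_i-u_i|\to0$ almost surely, every point of the support is active in the almost sure sense. Apply Theorem \ref{thm:spread}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:monotone}]
\emph{Choice of $k$ and $\gamma$.} Given the scores, $N_\III$ has mean $\sum_i\gamma_ip^*_\III(U_i)$. By the conditional Markov inequality, there are numbers $a_N\to\infty$ such that this sum exceeds $a_NL^3$ with high probability. The first $\lceil L^2\rceil$ ranks contribute at most $L^2+1$. The others fall into at most $2L$ blocks $k<i\le\min(2k,N)$, where $k=2^l\lceil L^2\rceil$. So some block contributes at least $a_NL^2/3$.

If $U$ is typical, then $U_i\le4k/N$ in that block. By \eqref{eq:tail} and the monotonicity of $p^*_\III$ near zero, $p^*_\III(v)\le CG^*_\III(u)/u$ for all $u,v\in(0,1)$ with $v\le4u$. Hence $\gamma_kNG^*_\III(k/N)\ge ca_NL^2$.

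Let $k_0$ be the least integer with $G^*_\III(k_0/N)\ge a_N^{-1/2}$, so that $k_0/N\to0$. Replace $k$ by $\min(k,k_0)$. This does not decrease $\gamma_k$, and it divides $G^*_\III(k/N)$ by at most $a_N^{1/2}$. Take a dyadic $\gamma\in(\gamma_k/2,\gamma_k]$. Lemma \ref{lem:local} now applies, with $n\ge ca_N^{1/2}L^2$.

\emph{The remaining two parameters.} Work on the set of Lemma \ref{lem:local}, and put $\eta=\sqrt{L/n}$. Define
\begin{equation}\label{eq:xy}
x_j=\bPhi^{-1}\big(G_{\theta,\I}(w_j)/\lambda_\I\big),\qquad
y_j=\bPhi^{-1}\big(G_{\theta,\III}(w_j)/\lambda_\III\big)=\alpha_\III x_j-\beta_\III.
\end{equation}
Let $x_j^*,y_j^*$ be their values at $(\theta^*,U)$. For $j=k$ and $j=j'=\lceil k/2\rceil$, both true values are of order $z$, and (ii) and (iii) give
\begin{equation}\label{eq:xyclose}
x_j=x_j^*+O(e^{-cz}),\qquad y_j=y_j^*+O(\eta/z+e^{-cz}).
\end{equation}
Moreover $x^*_{j'}-x_k^*\asymp1/z$. Therefore
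\[
\alpha_\III=\frac{y_{j'}-y_k}{x_{j'}-x_k}=\alpha^*_\III+O(\eta+e^{-cz}),\qquad
\beta_\III=\alpha_\III x_k-y_k=\beta^*_\III+O(z\eta+e^{-cz}).
\]
Since $z\to\infty$ and $z\eta\le L/\sqrt n\to0$, all coordinates of $\theta$ converge.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:top}]
Write $n=n_N$. Along a subsequence with $n\ge L^4$, all subjects with $U_i\le k/(2N)$ are verified with high probability. Their number in class $d$ is binomial with mean $NG_d^*(k/(2N))\ge cn$, so Theorem \ref{thm:monotone} gives consistency. By passing to subsequences, we may therefore assume $n\le L^4$ in both directions. Since $G_d^*(u)\ge cu^C$, this implies
\[
k/N\le N^{-c},\qquad z=z(k/N)\asymp\sqrt L,\qquad n=NG^*_\III(k/N)
\]
for large $N$. In particular, $e^{-cz}$ is smaller than every power of $1/L$.

\emph{Step 1: a conditional distribution.} Use the coordinates $(\lambda,\alpha_\II,\beta_\II,\alpha_\III,\beta_\III)$. In them, the density of $\Pi_0$ on $\Theta$ is the Dirichlet density times $\prod_{d\notin\{\I,1\}}\alpha_d^{-2}$. Indeed, if $\I=1$, then $d\mu_d\,d\sigma_d/\sigma_d=\alpha_d^{-2}d\alpha_d\,d\beta_d$ for $d=0,2$. If $\I\ne1$, then $(\alpha_1,\beta_1)=(\sigma_\I,-\mu_\I)$ contributes the factor $1/\alpha_1$, and the remaining class $d$ contributes $\alpha_1\alpha_d^{-2}$.

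Under $\nu$, the vector $(w_1,\dots,w_k)$ has density proportional to $(1-w_k)^{N-k}$ on its ordered range. Change variables to the $x_i$ of \eqref{eq:xy}. The posterior density of $\theta$ and $x_1>\dots>x_k$ is proportional to the prior density times
\[
\prod_{i\le k}\lambda_{Y_i}\alpha_{Y_i}\phi(\alpha_{Y_i}x_i-\beta_{Y_i})\ \cdot\ \Big\{1-\sum_d\lambda_d\bPhi(\alpha_dx_k-\beta_d)\Big\}^{N-k}.
\]
Write $(\alpha,\beta)=(\alpha_\III,\beta_\III)$, and replace $\beta$ by $y=\alpha x_k-\beta$. The Jacobian has absolute value one, and the last factor no longer involves $\alpha$. Let $V_\III=\{i\le k:Y_i=\III\}$, $\hat n=|V_\III|$ and $e_i=x_i-x_k$. Given
\[
\chi=(\lambda,\alpha_\II,\beta_\II,x_1,\dots,x_k,y),
\]
the posterior density of $\alpha>0$ is proportional to $e^{\psi(\alpha)}\one\{\theta\in\Theta\}$, where
\begin{equation}\label{eq:psi}
\psi(\alpha)=(\hat n-\iota)\log\alpha-y\alpha\sum_{i\in V_\III}e_i-\frac{\alpha^2}2\sum_{i\in V_\III}e_i^2,\qquad\iota\in\{0,2\}.
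\end{equation}

We also need two facts about a variable $t$ with density $\phi(y+t)/\bPhi(y)$ on $t>0$, where $y>0$:
\begin{equation}\label{eq:excess}
\E\{t(y+t)\}=1,\qquad\E\,t^j\le j!\,y^{-j}.
\end{equation}
The first follows by integration by parts. The second holds because $t$ is stochastically smaller than an exponential variable of rate $y$.

\emph{Step 2: sufficiency.} Let $n/L\to\infty$. With high probability $U$ is typical and $U_k\le2k/N$, so that $p^*_\III(U_i)\le Cn/k$ for all $i\le k$. Since $n\le L^4$, with high probability every $i\in V_\III$ exceeds $k/L^5$. As in the proof of Lemma \ref{lem:local}, $\hat n/n\to1$ in probability.

Apply Lemma \ref{lem:local} with $\gamma=1$, and consider $(\theta,w)$ in its set. For $k/L^5\le i\le k$, \eqref{eq:counts} shows that both $w_i$ and $U_i$ equal $u_i\{1+O(e^{-cz})\}$. Also
\[
0\le w_i-G_{\theta,\I}(w_i)\le G_{\theta,\II}(w_k)+G_{\theta,\III}(w_k)\le Ce^{-cz}k/N,
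\]
and the same holds at $(\theta^*,U)$. Combining this with (iii) and \eqref{eq:xyclose}, we get
\begin{equation}\label{eq:good}
\begin{gathered}
x_i=x_i^*+O(e^{-cz})\quad(k/L^5\le i\le k),\qquad y=y_k^*+O(1/z),\\
(\lambda,\alpha_\II,\beta_\II)=(\lambda^*,\alpha^*_\II,\beta^*_\II)+o(1).
\end{gathered}
\end{equation}
These conditions involve only $\chi$, and their posterior probability tends to one. The estimates below are uniform over such $\chi$.

Let $t_i=\alpha^*(x_i^*-x_k^*)$. Under the true law, given $U_k$ and the number of $i\in V_\III$ with $i<k$, the corresponding $t_i$ are the ordered values of an independent sample from the density in \eqref{eq:excess}, with $y=y_k^*\asymp z$. Hence
\[
\sum_{i\in V_\III}\{1-t_i(y_k^*+t_i)\}=O_P(\sqrt n),\qquad\sum_{i\in V_\III}t_i=O_P(n/z).
\]
By \eqref{eq:psi} and \eqref{eq:good},
\[
\alpha^*\psi'(\alpha^*)=\sum_{i\in V_\III}\{1-t_i(y_k^*+t_i)\}+O\Big(1+\frac1z\sum_{i\in V_\III}t_i\Big)=O_P\Big(\sqrt n+\frac n{z^2}\Big)=o_P(n/z).
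\]
The last equality uses $n/z^2\to\infty$, which is \eqref{eq:threshold}.

Put $\varphi(\xi)=\psi(\alpha^*+\xi/z)$. This function is concave, $\varphi'(0)=o_P(n/z^2)$, and $\varphi''\le-cn/z^2$ on $[-1,1]$. Fix a small $\epsilon>0$. With high probability, $\varphi'\le-c\epsilon n/z^2$ for $\xi\ge\epsilon/2$ and $\varphi'\ge c\epsilon n/z^2$ for $\xi\le-\epsilon/2$. Shifting each tail toward zero by $\epsilon/2$ gives
\[
\int_{|\xi|>\epsilon}e^{\varphi}\le e^{-c\epsilon^2n/z^2}\int e^{\varphi}.
\]
For $|\xi|\le\epsilon$ we have $\alpha=\alpha^*+o(1)$ and $\beta=\alpha x_k-y=\beta^*+O(\epsilon)+o(1)$. Such points satisfy $\theta\in\Theta$ when $\epsilon$ is small, so the restriction to $\Theta$ can only increase their conditional probability. This probability tends to one. Since $\epsilon$ is arbitrary, the posterior is consistent.

\emph{Step 3: necessity.} If \eqref{eq:threshold} fails, pass to a subsequence with $n\le CL$. We claim that with high probability
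\begin{equation}\label{eq:few}
\hat n\le CL,\qquad i\ge\max(k/L^2,L^3)\quad\text{for all }i\in V_\III.
\end{equation}
If $k>L^5$, then with high probability $p^*_\III(U_i)\le Cn/k$ for all $i\le k$, and \eqref{eq:few} follows from Chebyshev's and Markov's inequalities. If $k\le L^5$, then $U_k\le2L^5/N$ with high probability. By \eqref{eq:tail}, $\sum_{i\le k}p^*_\III(U_i)\le CL^5e^{-c\sqrt L}\to0$, so $V_\III$ is empty with high probability.

Let $\mathcal C_\epsilon$ be the set on which each of $\alpha_\II,\beta_\II,\alpha,\beta$ is within $\epsilon$ of its true value, with $\lambda$ unrestricted. Fix $\epsilon$ so that $\mathcal C_{4\epsilon}\subset\Theta$. Since $\Pi_0(\mathcal C_\epsilon)<\infty$, \eqref{eq:cm} and $Z\ge N^{-4}$ show that, when the posterior is proper,
\[
\Pi_N(\theta\in\mathcal C_\epsilon,\ w\text{ not typical})=o_P(1).
\]
Let $\theta\in\mathcal C_\epsilon$ and let $w$ be typical. Then $w_k\le w_{\max(k,\lceil L\rceil)}\le N^{-c}$. So $x_k\ge c\sqrt L$, and beyond $x_k$ the hazard rate of each class, and hence of the mixture, is at least $c\sqrt L$. Both bounds are uniform in $\lambda$. By \eqref{eq:few}, $\log(w_k/w_i)\le C\log L$ for $i\in V_\III$, and therefore $e_i\le1$ for these $i$.

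Fix $\chi$ with $x_k\ge c\sqrt L$ and $e_i\le1$ on $V_\III$, and put $\delta=3\epsilon/x_k$. Changing $\alpha$ by $\pm\delta$ changes $\beta$ by $\pm3\epsilon$. It thus moves a point of $\mathcal C_\epsilon$ into $\mathcal C_{4\epsilon}\setminus\mathcal C_\epsilon$. Over this range, \eqref{eq:psi} and \eqref{eq:few} give $\psi''\ge-CL$. So
\[
\psi(\alpha+\delta)+\psi(\alpha-\delta)-2\psi(\alpha)\ge-CL\delta^2\ge-C,
\]
and $e^{\psi(\alpha)}\le C\{e^{\psi(\alpha+\delta)}+e^{\psi(\alpha-\delta)}\}$. Integrating over $\alpha$ and then over $\chi$ gives
\[
\Pi_N(\mathcal C_\epsilon)\le C\{1-\Pi_N(\mathcal C_\epsilon)\}+o_P(1).
\]
With high probability along the subsequence, the posterior is therefore improper or has $\Pi_N(\mathcal C_\epsilon)\le1-c$. The marginal posterior of $(\mu_0,\sigma_0,\mu_2,\sigma_2)$ is not consistent.

\emph{Step 4: other estimators.} Stay on the subsequence with $n\le CL$. Let $x_0$ be the point on the $x$-scale with true upper tail probability $10k/N$, and let $y_0=\alpha^*x_0-\beta^*$. Both are of order $\sqrt L$. For a small fixed $\epsilon_0>0$, define $\theta_N$ by changing only
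\[
\alpha=\rho\alpha^*,\qquad\beta=\beta^*+\epsilon_0\alpha^*,\qquad\text{where }\rho=1+\epsilon_0/x_0.
\]
Then $\theta_N\in\mathcal U$, $\|\theta_N-\theta^*\|\ge c\epsilon_0$, and the prevalences are unchanged. Since $\alpha x_0-\beta=y_0$, each class has the same mass above $x_0$ under both parameters.

Choose the transformation for $\theta_N$ as follows. Above $x_0$, use the same map from $x$ to the score as under $\theta^*$. Below $x_0$, match quantiles so that the law of the score there is unchanged. The two pieces agree at $x_0$, and the resulting map is strictly increasing.

Consider the enlarged data consisting of all scores and the labels of all subjects above $x_0$. The two laws differ only in the excess over $x_0$ within class $\III$. Let $t$ have the density in \eqref{eq:excess} with $y=y_0$. The Kullback--Leibler divergence for one such excess is
\[
-\log\rho+\tfrac12\E\{(y_0+\rho t)^2-(y_0+t)^2\}=\rho-1-\log\rho+\tfrac12(\rho-1)^2\E\,t^2\le C\epsilon_0^2/L.
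\]
The divergence for the enlarged data is thus at most $CNG^*_\III(10k/N)\epsilon_0^2/L\le C\epsilon_0^2$.

The enlarged data determine the actual data unless $U_k>10k/N$. By Markov's inequality, this has probability at most $1/10$. By Pinsker's inequality, the total variation distance between the two laws of the actual data is at most $C\epsilon_0+1/10$, which is at most $1/2$ for small $\epsilon_0$. For $\epsilon<\frac12\inf_N\|\theta_N-\theta^*\|$, the error probabilities of any estimator at $\theta^*$ and $\theta_N$ therefore sum to at least $1/2$. This proves \eqref{eq:minimax}.
\end{proof}

\end{document}
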